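# ANCHORED CONVEX ITERATIONS WITH BOUNDED MEMORY CONVERGE IN EVERY HILBERT SPACE IF THEY CONVERGE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract** We study all iterations that form convex combinations, with coefficients fixed in advance, of an anchor, stored vectors and values of a nonexpansive mapping with a fixed point. Suppose that the number of stored vectors is bounded. We prove that the iteration converges strongly to the fixed point nearest the anchor, for every such mapping on every Hilbert space, if and only if it does so in the plane. This is in turn equivalent to two scalar conditions on the coefficients. Without a memory bound, the same conditions suffice in finite dimensions and for affine or averaged mappings. We also prove a plane criterion, with arbitrary memory, for common fixed points of two averaged mappings. Under the usual restrictions on step sizes and inertia, it determines all admissible weights in an inertial algorithm for a monotone inclusion and two variational inequalities.

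**MSC:** 47H09, 47J25, 47H05

**Keywords:** Halpern-type iteration, nonexpansive mapping, strong convergence, inclusion problems, variational inequality problems

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A,E,F$ be inverse strongly monotone operators, let $B$ be maximal monotone, and let $\lambda\in(0,1)$. A typical common solution problem asks for the point of

$$\Omega=(A+B)^{-1}0\cap VI(C,\lambda E+(1-\lambda)F) \tag{1.1}$$

nearest to a given anchor $u$. Both sets in (1.1) are fixed point sets of nonexpansive mappings. For one such mapping $T$, Halpern [1] introduced in 1967 the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n \tag{1.2}$$

and observed that convergence for every $T$ requires

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.3}$$

Lions [2], Wittmann [3] and Xu [4] obtained sufficient conditions by restricting $\alpha_{n+1}-\alpha_n$, and Suzuki [5] strengthened the necessary conditions. In 1997, Shimizu and Takahashi [6] replaced $T$ by Cesàro means of its powers. Chidume and Chidume [7] and Suzuki [8] later proved that (1.3) suffices when $T$ is averaged. In 2020, building on [9, 10], Pakdeerat and Sitthithakerngkiet [11] proposed for (1.1) the algorithm

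$$\begin{cases}z_n=x_n+\phi_n(x_n-x_{n-1}),\\ u_n=\alpha_nu+\beta_nz_n+\gamma_nJ^B_{r_n}(I-r_nA)z_n,\\ x_{n+1}=P_C\big(I-\rho(\lambda E+(1-\lambda)F)\big)u_n.\end{cases} \tag{1.4}$$

Each new arrangement of such steps normally comes with its own proof and its own sufficient conditions. Recent work relates particular schemes to one another [12, 13] or optimizes their coefficients [14]. Here we ask whether one exact criterion can decide convergence for all of them.

Theorem 3.1 gives such a criterion for one nonexpansive mapping and every convex method that stores a bounded number of vectors. The method may have delays, running averages, several interacting sequences and inner loops of unbounded length. No regularity of the coefficients is assumed. Theorem 3.2 removes the memory bound for three classes of mappings, and Theorem 3.3 treats two averaged mappings. Corollary 3.4 then gives the exact weight conditions for (1.4). It also shows that [11, Theorem 3.1] needs an additional hypothesis.

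The main obstacle is absent from (1.2), because it arises when stored vectors are averaged with each other. If two vectors are at distance $t$, averaging them changes $\|x-T^dx\|$ by at most a multiple of $t$. The usual energy estimate, however, controls only the sum of the squares $t^2$. Lemma 2.7 closes this gap by an induction on the number of stored vectors.

Several other ingredients have earlier sources.

- General averaging matrices go back to Mann [15], and a probabilistic reading of their coefficients is used in [16].
- The spectral argument for linear operators is classical; see [17].
- The asymptotic stationarity of nonexpansive orbits comes from nonlinear ergodic theory [18, 19].
- Lemma 2.7 is related in spirit to Sonin's work on chains with boundedly many states [20], although it does not use those results.
- The comparison of weak limits in Theorem 3.3 follows an idea from the study of unrestricted products of projections; see [21].

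## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\operatorname{Fix}T$ for the fixed point set of $T$, and $P_\Omega$ for the metric projection onto $\Omega$. A mapping is $\theta$-*averaged*, where $0<\theta<1$, if it equals $(1-\theta)I+\theta S$ with $S$ nonexpansive. An operator $A$ is $\alpha$-*inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. We put $J_r^B=(I+rB)^{-1}$ and $VI(C,A)=(A+N_C)^{-1}0$, where $N_C$ is the normal cone of $C$. Single-valued mappings are defined on all of $H$.

**Lemma 2.1.** [22, 23]

(i) *If $T$ is nonexpansive, then $\operatorname{Fix}T$ is closed and convex. If $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.*

(ii) *If $T$ is $\theta$-averaged and $Tq=q$, then $\|Tx-q\|^2\le\|x-q\|^2-\frac{1-\theta}{\theta}\|x-Tx\|^2$.*

(iii) *Let $A$ be $\alpha$-inverse strongly monotone and $B$ maximal monotone. For $0<r<2\alpha$, the mapping $G_r=J_r^B(I-rA)$ is $\frac{2\alpha}{4\alpha-r}$-averaged and $\operatorname{Fix}G_r=(A+B)^{-1}0$. Moreover, $\|x-G_sx\|\le2\|x-G_rx\|$ for $0<s\le r$.*

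**Lemma 2.2.** [4] *If $d_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $d_{n+1}\le(1-\alpha_n)d_n+o(\alpha_n)$, then $d_n\to0$.*

**Definition 2.3.** An *anchored method* maintains a finite list of vectors. List $0$ consists of $u$. At stage $n$, the method evaluates $T$ at the first entry $x_n$ of list $n$. Every entry of list $n+1$ is then a convex combination of $u$, $Tx_n$ and the entries of list $n$. The coefficients and the list lengths may depend on $n$, but not on $H$, $T$ or $u$. The method has *bounded memory* if the lengths are bounded.

Substituting the lists into one another gives

$$x_n=a_nu+\sum_{k<n}c_{nk}Tx_k,\qquad a_n,c_{nk}\ge0,\qquad a_n+\sum_{k<n}c_{nk}=1. \tag{2.1}$$

Define

$$g_{kk}=1,\qquad g_{nk}=\sum_{l=k}^{n-1}c_{nl}g_{lk}\quad(n>k),\qquad p_n(z)=a_n+z\sum_{k<n}c_{nk}p_k(z).$$

Our two conditions are:

- **(P1)** $\lim_n g_{nk}=0$ for every $k$;
- **(P2)** $\lim_n p_n(z)=0$ for every complex $z\ne1$ with $|z|=1$.

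The first says that each individual evaluation is eventually forgotten. The second says that the method converges for plane rotations.

**The backward chain.** In Lemmas 2.4–2.6 we allow $Tx_k$ in (2.1) to be replaced by $T_kx_k$. We assume that $\|T_kx-q\|\le\|x-q\|$ for all $x\in H$ and all $q$ in a nonempty closed convex set $\Omega$. If $u\in\Omega$, every iterate equals $u$. Otherwise we translate and rescale so that

$$P_\Omega u=0,\qquad\|u\|=1. \tag{2.2}$$

Then all iterates lie in the closed unit ball $\mathbb B$, and $\langle u,q\rangle\le0$ for $q\in\Omega$. Put

$$\delta_y^k(x)=\|x-y\|^2-\|T_kx-y\|^2.$$

We omit the superscript when $T_k=T$.

Consider the Markov chain that moves from $k$ to $l<k$ with probability $c_{kl}$ and stops with probability $a_k$. We write $\mathbb P_n$ and $\mathbb E_n$ when it starts at $n$, and denote its path by

$$n=k_0>k_1>\dots>k_N=\kappa.$$

Thus $g_{nk}$ is the probability of visiting $k$, and $p_n(z)=\mathbb E_nz^N$. Condition (P1) implies that $\kappa\to\infty$ in probability. By (2.1), the vectors

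$$\xi_j=T_{k_{j+1}}x_{k_{j+1}}-x_{k_j}\quad(j<N),\qquad \xi_N=u-x_\kappa,\qquad\xi_j=0\quad(j>N)$$

are martingale differences. For $j<N$ and $y\in H$,

$$\|x_{k_{j+1}}-y\|^2-\|x_{k_j}-y\|^2=2\langle x_{k_j}-y,\xi_j\rangle+\|\xi_j\|^2+\delta_y^{k_{j+1}}(x_{k_{j+1}}). \tag{2.3}$$

**Lemma 2.4.** *For $q\in\Omega$,*

$$\mathbb E_n\sum_{j=0}^N\|\xi_j\|^2+\mathbb E_n\sum_{j=1}^N\delta_q^{k_j}(x_{k_j})=\|u-q\|^2-\|x_n-q\|^2. \tag{2.4}$$

*In particular,*

$$\|x_n\|^2\le2\,\mathbb E_n\langle u,x_\kappa\rangle. \tag{2.5}$$

*Proof.* Sum (2.3) with $y=q$, add the corresponding expansion of $\|u-q\|^2-\|x_\kappa-q\|^2$, and take expectations. This gives (2.4). For (2.5), take $q=0$ and keep only the term $\|\xi_N\|^2$ on the left. ∎

Call a family of random sets $J_n\subset\{0,\dots,N\}$ *sparse* if $\sup_n\mathbb E_n|J_n|<\infty$ and membership of $j$ in $J_n$ is decided by $k_0,\dots,k_j$.

**Lemma 2.5.** *Assume* (P1). *Let $\mathcal E$ be a set of paths with $\mathbb P_k(\mathcal E)\to0$ as $k\to\infty$. If $J_n$ is sparse, then*

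$$\mathbb P_n\big((k_j,\dots,k_N)\in\mathcal E\text{ for some }j\in J_n\big)\to0.$$

*Proof.* By the Markov property, for every $K$ the probability is at most

$$\mathbb P_n(\kappa\le K)+\mathbb E_n|J_n|\,\sup_{k>K}\mathbb P_k(\mathcal E).$$

Let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 2.6.** *Let $w\in H$. For each $l\ge1$, let $Y_n^l$ be functions of the path that tend to zero in $\mathbb P_n$-probability. Then one can choose a path for each $n$ so that, on the chosen paths, $Y_n^l\to0$ for every $l$ and $\langle w,x_\kappa\rangle\ge\mathbb E_n\langle w,x_\kappa\rangle-o(1)$.*

*Proof.* Put $Y_n=\sum_l2^{-l}\min\{1,|Y_n^l|\}$. Then $\mathbb E_nY_n\to0$, and the event $\{Y_n\le(\mathbb E_nY_n)^{1/2}\}$ has probability tending to one. Choose a path in this event that maximizes the bounded quantity $\langle w,x_\kappa\rangle$. ∎

**A crossing inequality.** For a nonexpansive mapping $T$, put

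$$f_d(x)=\|x-T^dx\|,\qquad\sigma(x)=\inf_{d\ge1}f_d(x).$$

These functions are $2$-Lipschitz and do not increase when $x$ is replaced by $Tx$.

A *$T$-chain* is a time-inhomogeneous Markov chain with finitely many times and states, in which each state carries a point of $H$. States of probability zero are discarded. Write $X_t$ for the point at time $t$. Each state before the final time must be of one of two kinds:

- *averaging*: $X_t$ is the conditional mean of $X_{t+1}$, and we set $\Delta_t=\|X_{t+1}-X_t\|^2$;
- *evaluating*: $X_t=TX_{t+1}$, and we set $\Delta_t=0$.

The *cost* of the chain is $\mathbb E\sum_t\Delta_t$. A *downcrossing* of $[h,h+\varepsilon]$ is a passage from a value at least $h+\varepsilon$ to a later value at most $h$. As usual, disjoint passages are counted.

**Lemma 2.7.** *For every integer $r\ge0$ there is a constant $C_r$, depending only on $r$, with the following property. Let $\varphi:H\to\mathbb R$ be $1$-Lipschitz with $\varphi\circ T\le\varphi\le\sigma$, and let $0<\varepsilon\le h$. Suppose that, at each time before the final one, a $T$-chain has at most $r$ states in the band $\{h<\varphi<h+\varepsilon\}$. Then the expected number of downcrossings of $[h,h+\varepsilon]$ by $\varphi(X_t)$ is at most $C_r\varepsilon^{-2}$ times the cost.*

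*Proof.* The value $\varphi(X_t)$ can decrease only at an averaging step, and the square of the decrease is at most $\Delta_t$. If $r=0$, every downcrossing contains a step with $\Delta_t\ge\varepsilon^2$. So we may take $C_0=1$.

Let $r\ge1$ and assume the result for $r-1$. Start the chain at a state in the band with $\varphi\ge h+2\varepsilon/3$, and freeze it when it leaves the band. The result is again a $T$-chain; let $V$ be its cost. We claim that

$$\mathbb P(\text{exit into }\{\varphi\le h\})\le(9C_{r-1}+256r)\,\varepsilon^{-2}V. \tag{2.6}$$

We first show that, for every fixed time $t$ and every point $s$ with $\varphi(s)<h+\varepsilon/3$,

$$\mathbb P(X_t=s)\le256\,\varepsilon^{-2}V. \tag{2.7}$$

Put $\varrho=\varepsilon/8$ and

$$b(w)=\big(\max\{0,1-\|w\|^2\}\big)^2,\qquad \Psi(x)=\sup_{i\ge0}b\big((x-T^is)/\varrho\big).$$

Then $0\le\Psi\le1$, $\Psi(s)=1$ and $\Psi\circ T\ge\Psi$. Since $\varphi(T^is)\le\varphi(s)$, the starting point is at distance at least $\varepsilon/3$ from the orbit of $s$. Hence $\Psi$ vanishes at the starting point.

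Let $x$ lie in the band. If $T^is$ and $T^js$, with $i<j$, were both within $2\varrho$ of $x$, then $\sigma(T^is)\le4\varrho$ and so $\sigma(x)\le8\varrho=\varepsilon$. This contradicts $\sigma(x)\ge\varphi(x)>h$. Consequently, on the ball of radius $\varrho$ about $x$, the function $\Psi$ is zero or coincides with a single term of the supremum.

The gradient of $b$ is $8$-Lipschitz and has norm at most $2$. So there is a vector $g$ with $\|g\|\le2/\varrho$ such that

$$\Psi(y)\le\Psi(x)+\langle g,y-x\rangle+4\varrho^{-2}\|y-x\|^2 \tag{2.8}$$

for $\|y-x\|\le\varrho$. For $\|y-x\|>\varrho$ the right side exceeds $1$, so (2.8) holds for all $y$.

At an averaging step, (2.8) bounds the conditional expected increase of $\Psi$ by $256\varepsilon^{-2}$ times the conditional mean of $\Delta_t$. At an evaluating or frozen step, $\Psi$ does not increase. Summing over the steps proves (2.7).

Now let $t^*$ be the first time at which the frozen chain has no state in $\{h+\varepsilon/3\le\varphi<h+\varepsilon\}$. If there is no such time, let $t^*$ be the final time. Note that $t^*$ is not random. Before $t^*$, at most $r-1$ states lie in $\{h<\varphi<h+\varepsilon/3\}$. Apply the induction hypothesis to this narrower band and to the chain cut off at $t^*$. It shows that the probability of exit into $\{\varphi\le h\}$ by time $t^*$ is at most $9C_{r-1}\varepsilon^{-2}V$.

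A later exit is possible only if $t^*$ is not final. In that case $X_{t^*}$ must be one of at most $r$ points with $h<\varphi<h+\varepsilon/3$. Applying (2.7) to each of them proves (2.6).

Return to the original chain. Begin an excursion at each time $t$ with $\varphi(X_{t-1})\ge h+\varepsilon>\varphi(X_t)$. End it at the first time from $t$ onward at which the chain is outside the band, or at the final time. The excursions are disjoint, and every downcrossing contains one that ends in $\{\varphi\le h\}$.

If an excursion begins below $h+2\varepsilon/3$, then $\Delta_{t-1}\ge\varepsilon^2/9$. To every other excursion we apply (2.6), using the Markov property. Summing gives the lemma with $C_r=9+9C_{r-1}+256r$. ∎

## 3. Main Results

**Theorem 3.1.** *For an anchored method with bounded memory, the following are equivalent.*

(a) *For every real Hilbert space $H$, every nonexpansive $T:H\to H$ with a fixed point, and every $u\in H$, the sequence $\{x_n\}$ converges strongly to $P_{\operatorname{Fix}T}u$.*

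(b) *Statement* (a) *holds for $H=\mathbb R^2$.*

(c) *Conditions* (P1) *and* (P2) *hold.*

*Proof.* Clearly (a) implies (b). The other implications take five steps. The memory bound is used only in Step (III).

**Step (I): (b) implies (c).** Identify $\mathbb R^2$ with $\mathbb C$. For $Tx=zx$ and $u=1$ we have $x_n=p_n(z)$, which gives (P2).

To obtain (P1), fix $k$. Put

$$L=\{(s,t):t=0\},\quad K=\{(s,t):s+t\le0\},\quad\theta=\frac1{4k+4},\quad T=(1-\theta)I+\theta P_LP_K,$$

and take $u=(0,1)$. Then $\operatorname{Fix}T=K\cap L$ and $P_{\operatorname{Fix}T}u=0$. Write $x_l=(s_l,t_l)$. The mapping $T$ lowers the first coordinate of $x_l$ by $d_l=\frac\theta2\max\{0,s_l+t_l\}$. Induction in (2.1) gives

$$s_n=-\sum_{l<n}g_{nl}d_l,\qquad\|x_l-u\|\le2\theta l.$$

In particular $\|x_k-u\|<1/2$, so $d_k>0$. Since $s_n\to0$, we obtain $g_{nk}\to0$.

From now on assume (c), and adopt the normalization (2.2) with $\Omega=\operatorname{Fix}T$.

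**Step (II): the end of the backward path is nearly an orbit.** By Parseval's identity and dominated convergence,

$$\sum_j\mathbb P_n(N=j)^2=\frac1{2\pi}\int_0^{2\pi}|p_n(e^{it})|^2\,dt\to0.$$

Thus $\mathbb P_n(N\le L)\to0$ for every integer $L$. By Lemma 2.5, each sparse set misses $\{N-L,\dots,N\}$ with probability tending to one.

For $\eta>0$, the set $\{1\le j\le N:\|\xi_{j-1}\|>\eta\}$ is sparse by (2.4). Hence, for each fixed $i$,

$$\|x_{k_{N-i}}-T^ix_\kappa\|\le\sum_{l=1}^i\|\xi_{N-l}\|\to0\quad\text{in probability}.$$

Call a Lipschitz function $\psi:\mathbb B\to[0,\infty)$ *rare* if $\{1\le j\le N:\psi(x_{k_j})>\eta\}$ is sparse for every $\eta>0$. The preceding observations show that

$$\psi(T^ix_\kappa)\to0\text{ in probability, for every rare }\psi\text{ and every }i\ge0. \tag{3.1}$$

By (2.4), the function $\delta_q$ is rare for every $q\in\Omega$.

**Step (III): the orbit is nearly isometric.** We prove that $f_d-f_d\circ T$ is rare. By (3.1), this gives

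$$f_d(T^ix_\kappa)-f_d(T^{i+1}x_\kappa)\to0\quad\text{in probability}\qquad(d\ge1,\ i\ge0). \tag{3.2}$$

Suppose that all lists have at most $D$ entries. We refine the backward chain, starting at the first entry of list $n$ and making two moves for each stage.

- In the first move, an entry of list $l+1$ goes to $u$, to $Tx_l$ or to an entry of list $l$. The probabilities are its defining coefficients.
- In the second move, the state $Tx_l$ goes to the first entry of list $l$, and all other states stay where they are.

The anchor state $u$ is absorbing. This is a $T$-chain with at most $D+2$ states at each time. The stages of its evaluating moves have the law of $k_1,\dots,k_N$. Its cost is at most $1$, because $\mathbb E\|X_t\|^2$ increases by at least $\mathbb E\Delta_t$ at each move and never exceeds $1$.

Suppose that $x\in\mathbb B$ and $f_d(x)-f_d(Tx)>\eta$. For every $p\ge1$,

$$f_d(Tx)\ge f_d(T^px)\ge f_d(x)-2\|x-T^px\|,$$

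so $\sigma(x)\ge\eta/2$. For $l=0,\dots,\lceil4/\eta\rceil$, put

$$\varphi_l=\tfrac12\min\{\sigma,\ f_d-l\eta/2\}.$$

Each $\varphi_l$ satisfies the hypotheses of Lemma 2.7. For $l=\lceil2f_d(Tx)/\eta\rceil$ we have $\varphi_l(Tx)\le0$ and $\varphi_l(x)\ge\eta/4$.

Consider two successive evaluating moves at such points $x$, with the same value of $l$. Between them, $\varphi_l(X_t)$ makes a downcrossing of $[\eta/8,\eta/4]$. Lemma 2.7 therefore yields

$$\mathbb E_n\#\{1\le j\le N:f_d(x_{k_j})-f_d(Tx_{k_j})>\eta\}\le(\lceil4/\eta\rceil+1)(1+64C_{D+2}\eta^{-2}).$$

The bound does not depend on $n$, as required.

**Step (IV): a linear model for a weak limit.** Let $\zeta$ be any weak cluster point of $\mathbb E_nx_\kappa$. By (2.5), it suffices to prove that $\zeta\in\Omega$. Put $q=P_\Omega\zeta$.

Apply Lemma 2.6 with $w=\zeta-q$ to the variables in (3.2) and to $\delta_0(T^ix_\kappa)$ and $\delta_q(T^ix_\kappa)$, for all $i\ge0$. Let $w_n$ be the value of $x_\kappa$ on the chosen path. Pass to a subsequence along which $\mathbb E_nx_\kappa\rightharpoonup\zeta$, and refine it by a diagonal argument. The selected relations say that, in the limit, neither $\|T^iw_n\|$ nor $\|T^iw_n-T^{i+d}w_n\|$ depends on $i$. So we obtain vectors $y_i$ and numbers $R(d)$ with

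$$T^iw_n\rightharpoonup y_i,\qquad\langle T^iw_n,T^jw_n\rangle\to R(|i-j|),\qquad\langle\zeta-q,y_0-\zeta\rangle\ge0. \tag{3.3}$$

Let $\mathcal K$ be a real Hilbert space densely spanned by vectors $e_0,e_1,\dots$ with $\langle e_i,e_j\rangle=R(|i-j|)$. The formula $Ue_i=e_{i+1}$ defines a linear isometry. By weak lower semicontinuity of the norm, $\Lambda e_i=y_i$ defines a linear contraction $\Lambda:\mathcal K\to H$. By the mean ergodic theorem, the Cesàro means of $\{e_i\}$ converge to a vector $\bar e=U\bar e$. Set

$$\omega=e_0-\bar e,\qquad\bar y=\Lambda\bar e,\qquad v=\Lambda\omega=y_0-\bar y.$$

For $x\in H$, expand the inequality $\|T^{i+1}w_n-Tx\|^2\le\|T^iw_n-x\|^2$ and pass to the limit. This gives

$$2\langle y_i,x\rangle-2\langle y_{i+1},Tx\rangle\le\delta_0(x).$$

Taking Cesàro means, we get $\delta_{\bar y}(x)=\delta_0(x)-2\langle\bar y,x-Tx\rangle\ge0$. The choice $x=\bar y$ shows that $\bar y\in\Omega$. We also obtain

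$$2\langle\Lambda U^i\omega,x\rangle-2\langle\Lambda U^{i+1}\omega,Tx\rangle\le\delta_{\bar y}(x)\qquad(i\ge0,\ x\in H). \tag{3.4}$$

Both $\delta_0$ and $\delta_q$ tend to zero along $T^iw_n$. Hence $\langle q,y_i\rangle$ does not depend on $i$, and

$$\langle q,v\rangle=0. \tag{3.5}$$

By Herglotz's theorem, there is a finite measure $\nu$ on the unit circle such that $\|p(U)\omega\|^2=\int|p|^2d\nu$ for all real polynomials $p$. The Cesàro means of $\{U^i\omega\}$ tend to zero, so $\nu(\{1\})=0$. Condition (P2) and dominated convergence now give

$$V_k:=p_k(U)\omega\to0. \tag{3.6}$$

**Step (V): the weak limit is a fixed point.** Fix $M>0$ and define $Z_k\in\mathcal K$ by

$$(1+Ma_k)Z_k=a_k\omega+\sum_{l<k}c_{kl}UZ_l. \tag{3.7}$$

By induction, $(1+M)Z_k$ is a convex combination of the vectors $U^i\omega$. Thus (3.4) implies

$$\langle\Lambda Z_k,x_k\rangle-\langle\Lambda UZ_k,Tx_k\rangle\le\frac{\delta_{\bar y}(x_k)}{2(1+M)}. \tag{3.8}$$

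Moreover,

$$(1+Ma_k)(Z_k-V_k)=-Ma_kV_k+\sum_{l<k}c_{kl}U(Z_l-V_l),$$

and hence $\|Z_n-V_n\|\le M\,\mathbb E_n\|V_\kappa\|$. By (P1) and (3.6), it follows that $Z_n\to0$ and $\mathbb E_n\|Z_\kappa\|\to0$.

Put $\chi_j=UZ_{k_{j+1}}-Z_{k_j}$ for $j<N$, and $\chi_N=\omega-(1+M)Z_\kappa$. By (3.7), these are martingale differences. Since $U$ is an isometry,

$$\mathbb E_n\sum_{j=0}^N\|\chi_j\|^2=\mathbb E_n\|\omega-MZ_\kappa\|^2-\|Z_n\|^2\to\|\omega\|^2.$$

The last term $\mathbb E_n\|\chi_N\|^2$ alone has the same limit. Therefore $\mathbb E_n\sum_{j<N}\|\chi_j\|^2\to0$. By (2.4) and the Cauchy–Schwarz inequality,

$$\mathbb E_n\sum_{j=0}^N\langle\Lambda\chi_j,\xi_j\rangle=\mathbb E_n\langle v,u-x_\kappa\rangle+o(1). \tag{3.9}$$

On the other hand, $\langle\Lambda\chi_j,\xi_j\rangle$ has the same conditional mean as

$$\langle\Lambda(Z_{k_j}+\chi_j),x_{k_j}+\xi_j\rangle-\langle\Lambda Z_{k_j},x_{k_j}\rangle.$$

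So the left side of (3.9) equals

$$\mathbb E_n\langle\Lambda(\omega-MZ_\kappa),u\rangle-\langle\Lambda Z_n,x_n\rangle-\mathbb E_n\sum_{j=1}^N\Big(\langle\Lambda Z_{k_j},x_{k_j}\rangle-\langle\Lambda UZ_{k_j},Tx_{k_j}\rangle\Big).$$

Comparing the two expressions, and using (3.8) and (2.4), we find

$$\limsup_n\mathbb E_n\langle v,x_\kappa\rangle\le\frac{\|u-\bar y\|^2}{2(1+M)}.$$

Since $M$ is arbitrary, $\langle v,\zeta\rangle\le0$. Now (3.3), (3.5) and the projection inequality give

$$\|\zeta-q\|^2\le\langle\zeta-q,y_0-q\rangle=\langle\zeta,v\rangle+\langle\zeta-q,\bar y-q\rangle\le0.$$

Thus $\zeta\in\Omega$, and (2.5) yields $x_n\to0=P_\Omega u$. ∎

**Theorem 3.2.** *Let an anchored method, with arbitrary memory, satisfy* (P1) *and* (P2). *Let $T$ be nonexpansive with a fixed point. Then $x_n\to P_{\operatorname{Fix}T}u$ if $T$ is averaged, if $T$ is affine, or if $\dim H<\infty$. In particular, statements* (b) *and* (c) *of Theorem 3.1 are equivalent for every anchored method.*

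*Proof.* Only (3.2) needs a new proof. If $T$ is averaged, Lemma 2.1(ii) bounds $f_d\le df_1$ by a multiple of $\sqrt{\delta_0}$. Hence $f_d-f_d\circ T$ is rare.

Next, let $\varphi\ge0$ be convex and Lipschitz, with $\varphi\circ T\le\varphi$. Jensen's inequality in (2.1) gives

$$\mathbb E_n\sum_{j=1}^N\big(\varphi(x_{k_j})-\varphi(Tx_{k_j})\big)\le\varphi(u).$$

So $\varphi-\varphi\circ T$ is rare. If $T$ is affine, we take $\varphi=f_d$.

Finally, let $\dim H<\infty$ and put $K=\bigcap_LT^L(\mathbb B)$. By compactness, $T(K)=K$. A surjective nonexpansive self-map of a compact metric space is an isometry [24, Section 1.6], so $T$ is isometric on $K$.

Given $x,y\in K$ and $L$, choose preimages $x',y'\in K$ under $T^L$. Since $\|x'-y'\|=\|x-y\|$, the mapping $T^L$ sends $[x',y']$ onto $[x,y]$. This proves that $K$ is convex.

Take $\varphi=\operatorname{dist}(\cdot,K)$. By (3.1), $\varphi(x_\kappa)-\varphi(T^Lx_\kappa)\to0$ in probability for every $L$. Also $\varphi\circ T^L\to0$ uniformly on $\mathbb B$ as $L\to\infty$. Hence $\varphi(x_\kappa)\to0$ in probability. The Lipschitz function $f_d\circ T^i-f_d\circ T^{i+1}$ vanishes on $K$, so (3.2) follows. ∎

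For common solution problems, assign in advance a type $i(k)\in\{1,2\}$ to each index $k$, and consider

$$x_n=a_nu+\sum_{k<n}c_{nk}S_{i(k)}x_k. \tag{3.10}$$

Condition (P2) is now replaced by:

- **(P3)** for $i=1,2$, the sequence $m_n^i=a_n+\sum_{k<n,\ i(k)\ne i}c_{nk}m_k^i$ tends to zero.

**Theorem 3.3.** *For a method* (3.10) *with arbitrary memory, the following are equivalent.*

(a) *For every real Hilbert space, all averaged $S_1,S_2$ with $\Omega=\operatorname{Fix}S_1\cap\operatorname{Fix}S_2\ne\emptyset$, and every $u$, we have $x_n\to P_\Omega u$.*

(b) *Statement* (a) *holds in $\mathbb R^2$.*

(c) *Conditions* (P1) *and* (P3) *hold.*

*Under* (c), *convergence persists if each $S_{i(k)}$ is replaced by a mapping $T_k$ such that, for a fixed $\mu>0$, all $x$ and all $q\in\operatorname{Fix}S_{i(k)}$,*

$$\delta_q^k(x)\ge\mu\|x-T_kx\|^2,\qquad\|x-T_kx\|\ge\mu\|x-S_{i(k)}x\|. \tag{3.11}$$

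*Proof.* Assume (b). Taking $S_1=S_2=T$, with the averaged mapping of Step (I) above, gives (P1). Taking $S_i=0$ and $S_{3-i}=I$ gives $x_n=m_n^iu$, and hence (P3).

Now assume (c), (3.11) and (2.2). By Lemma 2.1(ii), this covers the case $T_k=S_{i(k)}$.

**Step (I): estimates after the last change of type.** The number $m_n^i$ is the probability that type $i$ does not occur among $k_1,\dots,k_N$. Thus both types occur with probability tending to one. On that event, let $\ell$ be the largest $j\ge1$ with $i(k_j)\ne i(\kappa)$. For $j\ge\ell$, the indices $k_{j+1},\dots,k_N$ omit one of the types. By Lemma 2.5, every sparse set misses $\{\ell,\dots,N\}$ with probability tending to one.

Fix $q\in\Omega$ and $y\in H$. Let $Q_j$ be any of the processes

$$\sum_{l<j}\|\xi_l\|^2,\qquad\sum_{l=1}^j\delta_q^{k_l}(x_{k_l}),\qquad\sum_{l<j}\langle x_{k_l}-y,\xi_l\rangle.$$

Mark time $0$, and then successively each time at which $Q$ differs by more than $\eta$ from its value at the preceding mark. By (2.4), the first two processes are nondecreasing with bounded expectation. The third is a martingale with bounded second moment, and its increments between marks are orthogonal. In each case the marks up to time $N$ form a sparse set. Consequently,

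$$\max_{\ell-1\le j\le j'\le N}|Q_{j'}-Q_j|\to0\quad\text{in probability}. \tag{3.12}$$

**Step (II): comparison of two weak limits.** Let $H_0$ be the closed span of the iterates. Choose countable dense subsets of $\Omega\cap H_0$ and of $\operatorname{Fix}S_i\cap H_0$, $i=1,2$, all containing $0$. Apply Lemma 2.6, with $w=u$, to the variables (3.12) for these choices of $q$ and $y$. We give these variables the value $1$ when $\ell$ is undefined.

Take any subsequence of the chosen paths along which $i(\kappa)=i$ is constant, $x_\kappa\rightharpoonup y_1$ and $x_{k_\ell}\rightharpoonup y_2$. By (3.11) and (3.12), the residuals of $S_i$ at $x_\kappa$ and $x_{k_{\ell+1}}$ tend to zero. So do the residual of $S_{3-i}$ at $x_{k_\ell}$ and the difference $x_{k_\ell}-x_{k_{\ell+1}}$. Lemma 2.1(i) gives $y_1\in\operatorname{Fix}S_i$ and $y_2\in\Omega$.

Put $W_n(y)=\|x_\kappa-y\|^2-\|x_{k_\ell}-y\|^2$. Sum (2.3) from $\ell$ to $N-1$ and use (3.12). We get

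$$\liminf_nW_n(y)\ge0\quad(y\in\operatorname{Fix}S_i\cap H_0),\qquad W_n(q)\to0\quad(q\in\Omega\cap H_0).$$

These relations hold first on the dense subsets. They extend to the whole sets because the functions $W_n$ are uniformly Lipschitz.

Direct expansion gives $W_n(y_1)-W_n(y_2)\to-2\|y_1-y_2\|^2$. Therefore $y_1=y_2\in\Omega$, and $\langle u,y_1\rangle\le0$. By the choice of paths, $\limsup_n\mathbb E_n\langle u,x_\kappa\rangle\le0$. Now (2.5) gives $x_n\to0$. ∎

**Corollary 3.4.** *Fix $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n\ge0$ with $\alpha_n+\beta_n+\gamma_n=1$. Call the remaining data of* (1.4) *admissible if:*

(i) *$A,E,F$ are $\alpha,\beta,\gamma$-inverse strongly monotone, $B$ is maximal monotone, and the set $\Omega$ in* (1.1) *is nonempty;*

(ii) *$0<\inf r_n\le\sup r_n<2\alpha$, $0<\rho<2\min\{\beta,\gamma\}$ and $0<\lambda<1$;*

(iii) *$|\phi_n|\,\|x_n-x_{n-1}\|=o(\alpha_n)$.*

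*Then* (1.4) *converges strongly to $P_\Omega u$ for all admissible data and all $u,x_0,x_1$ if and only if*

$$\sum_n\alpha_n=\infty\quad\text{and}\quad\pi_n\to0,\qquad\text{where }\pi_1=1,\quad\pi_{n+1}=\alpha_n+\beta_n\pi_n. \tag{3.13}$$

*Proof.* For necessity, take $H=C=\mathbb R$, $A=E=F=0$ and $\phi_n=0$. If $B=0$, then $x_{n+1}-u=(1-\alpha_n)(x_n-u)$, so $\sum\alpha_n=\infty$ is necessary. If $B=N_{\{0\}}$ and $x_1=u=1$, then $\Omega=\{0\}$ and $x_n=\pi_n$.

For sufficiency, first let $\phi_n=0$ and $x_1=u$. Put

$$S_1=G_{\inf r_n},\qquad S_2=P_C\big(I-\rho(\lambda E+(1-\lambda)F)\big).$$

The operator $\lambda E+(1-\lambda)F$ is $\min\{\beta,\gamma\}$-inverse strongly monotone. List the evaluation points as $x_1,u_1,x_2,u_2,\dots$, with types $1,2,1,2,\dots$. Lemma 2.1 gives (3.11).

The chain started at $u_n$ or $x_{n+1}$ visits $u_k$ with probability $\prod_{j=k+1}^n(1-\alpha_j)$, and it can visit $x_k$ only after $u_k$. This gives (P1). The sequence $m^1$ equals $\pi_{n+1}$ at $u_n$ and at $x_{n+1}$. For $n\ge2$, the sequence $m^2$ equals $0$ at $x_n$ and $\alpha_n\le\pi_{n+1}$ at $u_n$. So (P3) holds, and Theorem 3.3 applies.

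In general, let $d_n$ be the distance between $x_n$ and the corresponding iterate of this special sequence. Nonexpansiveness gives

$$d_{n+1}\le(1-\alpha_n)d_n+|\phi_n|\,\|x_n-x_{n-1}\|.$$

Hence $d_n\to0$ by Lemma 2.2. ∎

## 4. Examples

**Example 4.1.** In (1.4), take $H=C=\mathbb R$, $A=E=F=0$, $B=N_{\{0\}}$, $\phi_n=0$, $x_1=u=1$ and $\alpha_n=\gamma_n=1/(n+1)$. With constant admissible step sizes, the hypotheses of [11, Theorem 3.1] hold. However,

$$x_{n+1}=\frac1{n+1}+\frac{n-1}{n+1}x_n,$$

so $x_n=1/2$ for all $n\ge2$, whereas $\Omega=\{0\}$. The missing hypothesis is exactly $\pi_n\to0$. When $\sum\alpha_n=\infty$, it holds in particular if $\alpha_n/\gamma_n\to0$.

**Example 4.2.** Let $\sum\alpha_n=\infty$. For each $n$, let $w_n(z)=\sum_jw_{nj}z^j$ be a polynomial of any degree with nonnegative coefficients and $w_n(1)=1$. Consider

$$v_1=u,\qquad v_{n+1}=\alpha_nu+(1-\alpha_n)\sum_jw_{nj}T^jv_n.$$

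Two stored vectors suffice: the current power of $T$ and a running average. Condition (P1) follows from $\sum\alpha_n=\infty$. At the evaluation point $T^jv_n$, the polynomial in (P2) is $z^j\hat p_n(z)$, where

$$\hat p_1=1,\qquad\hat p_{n+1}(z)=\alpha_n+(1-\alpha_n)w_n(z)\hat p_n(z).$$

By Theorem 3.1, $v_n\to P_{\operatorname{Fix}T}u$ for all $u$ and all nonexpansive $T$ with a fixed point exactly when $\hat p_n(z)\to0$ for every unimodular $z\ne1$.

This holds if $\alpha_n\to0$ and $\limsup_n|w_n(z)|<1$ for every such $z$. For instance, take $w_n(z)=\frac1n\sum_{j=1}^nz^{j^2}$. If $z$ is not a root of unity, then $w_n(z)\to0$ by Weyl's theorem. Otherwise the limit is an average of unimodular numbers that include $1$ and $z$, so its modulus is less than $1$. Thus, under (1.3), the Cesàro means in [6] may be taken along the squares.

**Example 4.3.** Consider the multistep method

$$x_n=\alpha_nu+(1-\alpha_n)\sum_{j=1}^s(\beta_jx_{n-j}+\gamma_jTx_{n-j}),\qquad x_n=u\quad(n\le0).$$

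Here $\beta_j,\gamma_j\ge0$ are constants with total sum $1$, and $\sum\gamma_j>0$. Let $\Gamma$ be the subgroup of $\mathbb Z^2$ generated by the vectors $(j,0)$ with $\beta_j>0$ and $(j,1)$ with $\gamma_j>0$.

*Statement* (a) *of Theorem 3.1 holds for every sequence $\{\alpha_n\}\subset[0,1]$ satisfying* (1.3) *if and only if $\Gamma=\mathbb Z^2$.*

To prove this, put $\tilde e_n=\sum_j(\beta_j+\gamma_j)e_{n-j}$ for a bounded scalar sequence $\{e_n\}$. By telescoping, the partial sums of $\sum_n(e_n-\tilde e_n)$ are bounded.

Suppose that $\Gamma=\mathbb Z^2$ and $|z|=1$. The characteristic equation $\sum_j(\beta_j+\gamma_jz)\tau^{-j}=1$ can hold with $|\tau|\ge1$ only if $\tau^{-j}z^i=1$ for all $(j,i)\in\Gamma$. This forces $\tau=z=1$. For $z\ne1$, the sequence $p_n(z)$ therefore satisfies a stable linear recurrence with forcing $O(\alpha_n)$, and (P2) follows.

For $n>k+s$, the sequence $e_n=g_{nk}$ satisfies $e_n-\tilde e_n=-\alpha_n\tilde e_n$. Hence $\sum\alpha_n\tilde e_n<\infty$. For $z=1$, the root $\tau=1$ is simple and all other roots lie inside the unit disc. So $e_n$ converges. Its limit is zero because $\sum\alpha_n=\infty$, and (P1) follows.

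If $\Gamma\ne\mathbb Z^2$, there are roots of unity $(\tau,z)\ne(1,1)$ with $\tau^{-j}z^i=1$ on $\Gamma$. Take $\alpha_n=1/(n+1)$ when $\tau^n=1$, and $\alpha_n=0$ otherwise.

- If $z\ne1$, then $e_n=\tau^{-n}p_n(z)$ satisfies $e_n-\tilde e_n=\alpha_n(1-\tilde e_n)$. Boundedness of the partial sums excludes $e_n\to0$, so (P2) fails.
- If $z=1$, every delay preserves $\tau^n$, so the positive indices with $\tau^n\ne1$ never use the anchor. For large such $n$, we have $\sum_{k\le2s}g_{nk}\ge\sum_j\gamma_j$, so (P1) fails.

**Remark 4.4.** We do not know whether the memory bound in Theorem 3.1 can be removed for general nonexpansive mappings in infinite dimensions. Nor do we know whether Theorem 3.3 extends to three or more averaged mappings.
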